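\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode,cite}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MVC}{\mathcal{C}^{\star}_{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Intersection and Sharp Component Counts for the Minimum Volume Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum volume confidence sets (MVCs) for the multinomial parameter are superlevel sets of a discontinuous $p$-value, and using them in an A/B test means deciding whether two of them intersect. Existing procedures are limited to three categories or may return no answer. This paper gives an exact test, with no tolerance, for $n$ samples and any number $k$ of categories. For fixed $k$ and a fixed confidence level it runs in time $n^{(k-1)^2/2+O(k)}$. We also determine how complicated the sets are. An MVC meets $O(n^{(k-1)^2/2})$ of the regions on which the $p$-value is continuous, and this order is attained. Once every category has been seen often enough, the $p$-value is convex on each such region in log-odds coordinates. When the empirical distribution tends to a non-uniform interior point, the number of connected components of the MVC, averaged over any interval of confidence levels, has exact order $n^{(k^2-3k+1)/2}$. The sets therefore split into more pieces as the sample grows.
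\end{abstract}

\section{Introduction}
A confidence set for a categorical distribution is more useful the smaller it is, because smaller sets separate two populations with less data. The construction with the least average volume is known. It keeps the parameters under which the observation has a large exact $p$-value. The idea goes back to Sterne \cite{sterne} and Crow \cite{crow} for the binomial. Chafa\"i and Concordet \cite{chafai} proposed the multinomial version, and Malloy, Tripathy and Nowak \cite{malloy} proved its optimality.

These minimum volume confidence sets (MVCs) are hard to work with. Testing a single parameter for membership is by now well studied \cite{resin,abraham}. An A/B test asks for more: whether \emph{any} parameter lies in the MVCs of two given observations. The $p$-value has jumps, so a grid search cannot settle this.

Lin, Li, Pimentel-Alarc\'on and Malloy \cite{lin22} approached the question through the \emph{continuity regions} of the $p$-value. They enumerate the regions by trying $2^{m-1}$ sign patterns, where $m=\binom{n+k-1}{k-1}$ is the number of outcomes of $n$ samples in $k$ categories. For $k=3$ they bound the number of regions by $8(n+2)^4$, cover the regions by finite sets, and test disjointness by refining the covers, with no bound on the number of refinements. They display one disconnected MVC, with $n=4$, and leave $k>3$ open. More recently, Lin, Chen, Li, Pimentel-Alarc\'on and Malloy \cite{lin26} gave a sound subdivision procedure for general $k$. It works with a decision margin and may answer ``uncertain.'' The shape of the $p$-value is understood in one-parameter families, where D\"umbgen \cite{dumbgen} shows that one minus the $p$-value is log-concave between jumps.

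This paper solves the intersection problem exactly for every $k$ and finds the order of complexity of the sets.
\begin{itemize}
\item Intersection is decidable, with no margin and no assumption on the data, in time $n^{(k-1)^2/2+O(k)}$ (Thm.~\ref{thm:test}). The covers sought in \cite{lin22} can also be computed for every $k$ (Cor.~\ref{cor:cover}).
\item An MVC meets $O(n^{(k-1)^2/2})$ continuity regions, and this is sharp (Cor.~\ref{cor:regions}, Thm.~\ref{thm:count}). For $k=3$, order $n^2$ of the $O(n^4)$ regions matter.
\item When no count is small, the $p$-value is convex on each of these regions. Two intersecting MVCs then share a point on a curve where $k-2$ discontinuities meet (Thm.~\ref{thm:convex}, Cor.~\ref{cor:lines}).
\item Near any non-uniform interior distribution, an MVC has $\Theta(n^{(k^2-3k+1)/2})$ connected components on average over the confidence level (Thm.~\ref{thm:count}). This is $\sqrt n$ for three categories and $n^{5/2}$ for four.
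\end{itemize}
The last result is the main geometric one. We know of no earlier proof that the number of components is unbounded. The test rests on standard real algebraic geometry \cite{bpr96}; what we add there is the reduction that gives the stated exponent.

\section{Notation and Basic Definitions}
Fix $k\ge3$, put $d=k-1$, and let $n\ge2$. Let $\Delta_k$ be the probability simplex. An \emph{outcome} is a vector $y$ of $k$ nonnegative integers with sum $n$. Its probability under $p\in\Delta_k$ is $\PP_p(y)=n!\prod_i p_i^{y_i}/y_i!$. The observed outcome is $x$, and $\widehat p=x/n$. We write $|\cdot|$ for Euclidean norm and for cardinality, and $F_d$ for the $\chi^2_d$ distribution function. Constants may depend on $k$ and on the confidence level, but constants in exponents are absolute.

\begin{defi}($p$-value; MVC)
Let $A_x(p)=\{y:\PP_p(y)>\PP_p(x)\}$. For $\alpha\in(0,1)$ define
\[
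\rho_x(p)=1-\PP_p(A_x(p)),\qquad \MVC(x)=\{p\in\Delta_k:\rho_x(p)\ge\alpha\}.
\]
\end{defi}
\noindent
Note that $\PP_p(x)>0$ on $\MVC(x)$. For a fixed set $A$ of outcomes, let $\rho^A(p)=1-\PP_p(A)$, a polynomial in $p$. We will often use that
\begin{equation}\label{eq:mono}
A_x(p)\subseteq A\quad\Longrightarrow\quad\rho_x(p)\ge\rho^A(p).
\end{equation}

Our algorithms use the following result. A \emph{sign set} of a family of polynomials is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of each member.

\begin{prop}\label{prop:bpr}
(Basu, Pollack and Roy \cite{bpr96}; see also \cite[Ch.~13]{bprbook}.)
Given $s$ polynomials in $d$ variables, of degree at most $D\ge2$ and with $B$-bit integer coefficients, one can compute in $s^{d+1}D^{O(d)}B^{O(1)}$ bit operations a set of real algebraic points that meets every connected component of every sign set, together with the sign vectors of these points. The sign of a further such polynomial at one of the points can be found in $D^{O(d)}B^{O(1)}$ bit operations.
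\end{prop}
\noindent
We apply it on $\Delta_k$ after substituting $p_k=1-p_1-\dots-p_d$.

\section{Geometry of the Minimum Volume Confidence Sets}
The $p$-value can jump only where one of the polynomials $f_y(p)=\PP_p(y)-\PP_p(x)$, $y\ne x$, vanishes.

\begin{defi}(Continuity set; continuity region \cite{lin22})
A {\bf continuity set} is a nonempty subset of the open simplex obtained by prescribing a nonzero sign for every $f_y$. Its connected components are {\bf continuity regions}.
\end{defi}

\begin{obs}\label{obs:linear}(\cite{lin22,lin26})
On the open simplex, $f_y(p)=0$ is equivalent to
\begin{equation}\label{eq:linear}
\sum_i(y_i-x_i)\log p_i=\sum_i\log(y_i!/x_i!),
\end{equation}
which is a hyperplane in the log-odds coordinates $\log(p_i/p_k)$, $i\le d$.
\end{obs}
\noindent
So each continuity set is an open convex polyhedron in these coordinates, and is a single region. A \emph{vertex} is a point where $d$ hyperplanes with independent normals meet.

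\subsection{Identifying the Relevant Continuity Sets}
Most of the hyperplanes miss the MVC. For a fixed $p$, bounds of order $\sqrt n$ like the next one appear in \cite{resin,abraham}. We need one that is uniform over the closed simplex.

\begin{lem}\label{lem:local}
Let $\tau$ be the least positive integer with $\tau^2\ge16k+4\lceil\log_2(1/\alpha)\rceil$. If $\rho_y(p)\ge\alpha$, then $\sum_i(\sqrt{y_i}-\sqrt{np_i})^2\le\tau^2$. Consequently, if $p\in\MVC(x)$ and $f_y(p)\ge0$, then $y$ belongs to
\[
N_x=\{y\ne x:\|y-x\|_\infty\le4\tau\sqrt n\}.
\]
\end{lem}
\noindent
The proof is in App.~\ref{app:local}. Note that $|N_x|\le(8\tau\sqrt n+1)^d$.

\begin{cor}\label{cor:regions}
For every $x$, the set $\MVC(x)$ meets $O(n^{d^2/2})$ continuity regions.
\end{cor}
\begin{proof}
On such a region $f_y<0$ for all $y\notin N_x\cup\{x\}$, so the region is determined by its signs on $N_x$. An arrangement of $|N_x|$ hyperplanes in $\R^d$ has $O(|N_x|^d)$ regions.
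\end{proof}

\subsection{Covering in Any Dimension}
Following \cite{lin22}, an $(\epsilon,\delta)$-\emph{cover} of a continuity set is a set of grid points, each within $\delta$ of the set, such that every point of the set is within $\epsilon$ of one of them.

\begin{cor}\label{cor:cover}
For rational $\delta\ge\epsilon>0$, one can compute $(\epsilon,\delta)$-covers of all continuity sets. For fixed $k$ the time is polynomial in $n$, $1/\epsilon$ and the bit lengths of $\epsilon$ and $\delta$.
\end{cor}
\begin{proof}
Let $\eta=\lceil\sqrt k/\epsilon\rceil$. Rounding shows that every $p\in\Delta_k$ is within $\epsilon$ of the grid $\Delta_k\cap\eta^{-1}\Z^k$. For each grid point $g$, apply Prop.~\ref{prop:bpr} to the $p_i$, the $f_y$ and $\delta^2-|p-g|^2$. The sign vectors show exactly which continuity sets contain a point within $\delta$ of $g$. Assign $g$ to those sets.
\end{proof}

\subsection{Convexity and Vertices}\label{sec:convex}
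Suppose now that every $x_i$ is positive. We use log-odds coordinates centered at the data. Let $V=\{v\in\R^k:\sum_i\sqrt{x_i}\,v_i=0\}$, and identify an outcome $y$ with the point $\zeta\in V$ given by $\zeta_i=(y_i-x_i)/\sqrt{x_i}$. The integer vectors with sum $n$ become a lattice $\Lambda\subset V$. Let $\nu$ be its number of points per unit volume.

Let $\psi=\Gamma'/\Gamma$. Parametrize the open simplex by $u\in V$ through
\[
p_i\ \propto\ \exp\big(\psi(x_i+1)+u_i/\sqrt{x_i}\big).
\]
This is an invertible affine change of the log-odds coordinates, and we write $\PP_u$, $A(u)$ and $\rho(u)$ accordingly. Direct substitution gives $\PP_u(y)=\PP_u(x)e^{\ell_\zeta(u)}$, where
\[
\ell_\zeta(u)=\ip{u}{\zeta}-\phi(\zeta),\qquad
\phi(\zeta)=\sum_i\Big[\log\frac{\Gamma(x_i+\sqrt{x_i}\zeta_i+1)}{\Gamma(x_i+1)}-\sqrt{x_i}\,\zeta_i\,\psi(x_i+1)\Big].
\]
The hyperplanes of Obs.~\ref{obs:linear} are $H_\zeta=\{\ell_\zeta=0\}$, $\zeta\neq0$. The function $\phi$ is strictly convex, and it vanishes at $0$ together with its gradient. Hence $\ell_\zeta(0)<0$ for all $\zeta\ne0$.

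For a set $A$ of the form $A(u)$, let
\[
Q_A=\{u'\in V:\ \ell_\zeta(u')\ge0\text{ for }\zeta\in A,\ \ \ell_\zeta(u')\le0\text{ for all other outcomes }\zeta\neq 0\}.
\]
For small $\epsilon>0$ the point $(1-\epsilon)u$ satisfies all these inequalities strictly. So $Q_A$ is the closure of a continuity region. By \eqref{eq:mono}, $\rho\ge\rho^A$ on $Q_A$, with equality in the interior.

The next proposition, proved in App.~\ref{app:asym}, describes the smooth pieces $\rho^A$. Put
\[
h(r)=F_d(r^2)-F_{d+2}(r^2),\qquad b_i=(1-k\widehat p_i)/\sqrt{\widehat p_i}.
\]
Then $h(r)>0$ for $r>0$, and $b\in V$ vanishes exactly when $\widehat p$ is uniform.

\begin{prop}\label{prop:asym}
Let $\min_ix_i\to\infty$. Then $\MVC(x)$ eventually lies in a ball $|u|\le r(k,\alpha)$. For each fixed $r>1$, only $O(\nu)$ hyperplanes meet the ball $|u|\le r$, and the following hold uniformly over all $Q_A$ that meet this ball and all $u\in Q_A$.
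\begin{itemize}
\item[(a)] The diameter of $Q_A$ tends to $0$, $\ \rho^A(u)=1-F_d(|u|^2)+o(1)$, and $\nu\PP_u(x)=(2\pi)^{-d/2}e^{-|u|^2/2}+o(1)$.
\item[(b)] The Hessian $\nabla^2\rho^A(u)$ is eventually positive semidefinite.
\item[(c)] If $\widehat p$ converges to a point of the open simplex and $|u|\ge1/r$, then
\[
\sqrt n\,\nabla\rho^A(u)=\tfrac12h(|u|)\,b+o(1).
\]
\end{itemize}
\end{prop}

\begin{thm}\label{thm:convex}
There is $n_0=n_0(k,\alpha)$ such that the following holds whenever $\min_ix_i\ge n_0$. If $u\in\MVC(x)$ and $A=A(u)$, then $Q_A$ is a bounded polytope and $\rho^A$ is convex on it. Moreover, $u$ is joined to a vertex of $Q_A$ by a path in $Q_A\cap\{\rho^A\ge\alpha\}\subseteq\MVC(x)$. In particular, every component of the MVC contains a vertex.
\end{thm}
\begin{proof}
Boundedness and convexity follow from Prop.~\ref{prop:asym}. At a point in the relative interior of a face of positive dimension, choose a direction in that face along which the derivative of $\rho^A$ is nonnegative. By convexity, $\rho^A$ does not decrease as we move in that direction to a smaller face. Starting at $u$, we reach a vertex after at most $d$ such moves.
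\end{proof}

\subsection{Counting Connected Components}
Part (c) of Prop.~\ref{prop:asym} explains why an MVC breaks apart. Along a ray leaving the origin, $\rho$ jumps down at each hyperplane. If the ray points along $b$, then $\rho$ slowly \emph{rises} between jumps. The outer tip of a region can therefore lie above the level $\alpha$ while everything around it lies below. We now count such tips.

\begin{thm}\label{thm:count}
Let $n\to\infty$ and $\widehat p\to q$, where all $q_i>0$.
\begin{itemize}
\item[(a)] For each $\alpha\in(0,1)$, the set $\MVC(x)$ meets $\Theta(n^{(k-1)^2/2})$ continuity regions.
\item[(b)] Let $\beta(\alpha)$ be the number of connected components of $\MVC(x)$, and let $I\subset(0,1)$ be a compact interval of positive length. If $q$ is not uniform, then
\[
\int_I\beta(\alpha)\,d\alpha=\Theta\big(n^{(k^2-3k+1)/2}\big).
\]
If $q$ is uniform, the integral is $o(n^{(k^2-3k+1)/2})$.
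\end{itemize}
The constants may depend on $q$ and $I$.
\end{thm}

The MVCs form a semialgebraic family in $\alpha$, so $\beta$ is a step function by semialgebraic triviality \cite[Ch.~9]{bprbook}. Since $\widehat p$ converges, we may identify the spaces $V$ with $\R^d$ by convergent isometries. Then $\Lambda=n^{-1/2}T_n\Z^d$ with $T_n$ tending to an invertible matrix. In particular $\nu=\Theta(n^{d/2})$, and the order claimed in (b) is $\nu^{d-1}/\sqrt n$. Throughout, $n$ is large.

\begin{proof}[Proof of the upper bounds]
For (a), use Cor.~\ref{cor:regions}. For (b), we charge each component but one to a point on an edge.

Let $\alpha\in I$ and let $G$ be a component of $\MVC(x)$. Choose $u\in G$ with $|A(u)|$ minimal, and put $A=A(u)$. If $A$ is empty, then $G$ contains the convex set $Q_\emptyset$, on which $\rho=1$. Only one component can do so.

Suppose $A$ is nonempty. Every $\ell_\zeta$ with $\zeta\ne0$ is negative at the origin, so the segment from $u$ to $0$ leaves $Q_A$ through some $H_\zeta$ with $\zeta\in A$. The face $Q_A\cap H_\zeta$ contains a vertex $v'$. Since $A(v')\subsetneq A$, minimality gives $v'\notin G$. By Thm.~\ref{thm:convex}, $G$ contains a vertex $v$ of $Q_A$ with $\rho^A(v)\ge\alpha$. Walk from $v$ to $v'$ along edges of $Q_A$. The walk stays in $G$ as long as $\rho^A\ge\alpha$, and it ends outside $G$. So $G$ contains a point of an edge of $Q_A$ at which $\rho^A=\alpha$.

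By Prop.~\ref{prop:asym}(a), every $Q_A$ that arises in this way lies in a fixed annulus $1/r\le|u|\le r$. A convex function on an edge takes each value, other than its minimum, at most twice. Therefore
\begin{equation}\label{eq:upper}
\int_I(\beta(\alpha)-1)\,d\alpha\ \le\ 2\,\max_A\max_{Q_A}|\nabla\rho^A|\ \sum_A(\text{total edge length of }Q_A),
\end{equation}
where $A$ ranges over the regions in the annulus. By Prop.~\ref{prop:asym}(c) the gradient factor is $O(n^{-1/2})$, and it is $o(n^{-1/2})$ if $q$ is uniform.

It remains to show that the sum is $O(\nu^{d-1})$, without assuming general position. Each edge lies on a line $L$ that is the intersection of $d-1$ of the $O(\nu)$ hyperplanes meeting the ball $|u|\le r$. Let $m_L$ count the $(d-1)$-subsets of these hyperplanes whose intersection is $L$. Then $\sum_Lm_L=O(\nu^{d-1})$.

At all but finitely many points of $L$, the adjacent regions are determined by their signs on the hyperplanes containing $L$. Pajor's lemma \cite{pajor} states that a family of sign vectors shatters at least as many index sets as it has members. A shattered set of hyperplanes through $L$ has independent normals, because a linear relation among the normals forbids a sign pattern. Each independent set extends to one of the $m_L$ subsets, so there are at most $2^{d-1}m_L$ adjacent regions. The sum in \eqref{eq:upper} is thus at most $2r\cdot2^{d-1}\sum_Lm_L$. Finally, the remaining term, the length of $I$, is negligible because $k^2-3k+1\ge1$.
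\end{proof}

The lower bounds require that the hyperplanes be spread out at their natural spacing $1/\nu$. This is the content of the next lemma, proved in App.~\ref{app:spread}. Let $S_u=\{\zeta:|\zeta-u|=|u|\}$.

\begin{lem}\label{lem:spread}
In the setting of Thm.~\ref{thm:count}, let $Z$ be an open ball with $\inf_{\zeta,\zeta'\in Z}\ip{\zeta}{\zeta'}>0$. Let $U$ be a closed ball, not containing $0$, such that $S_u$ meets $Z$ for every $u\in U$. There is $C$ such that, for every $K\ge1$,
\[
\limsup_{n\to\infty}\ \mathrm{vol}\{u\in U:|\ell_\zeta(u)|>K/\nu\text{ for all }\zeta\in\Lambda\cap Z\}\le C/K.
\]
\end{lem}

\begin{proof}[Proof of the lower bounds]
\emph{Step 1: many separated corners.}
For (b), let $\theta=\lim b/|b|$, and choose $r_0>0$ with $1-F_d(r_0^2)$ in the interior of $I$. For (a), let $\theta$ be any unit vector, and choose $r_0>0$ with $1-F_d(r_0^2)>\alpha$. Put $u_0=r_0\theta$.

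Choose a basis of unit vectors $\theta_1,\dots,\theta_d$ near $\theta$ whose positive cone contains $\theta$ in its interior. Let $Z_i$ be a small open ball around the point $2\ip{u_0}{\theta_i}\theta_i$ of $S_{u_0}$. If the balls are small enough, there are $C_0,\kappa>0$ such that for all $\zeta_i\in Z_i$ and $a\in\R^d$,
\begin{equation}\label{eq:cone}
|a|\le C_0\max_i|\ip{a}{\zeta_i}|,\qquad\text{and}\qquad
\ip{a}{\theta}\ge\kappa|a|\ \text{ if all }\ip{a}{\zeta_i}\ge0 .
\end{equation}
Let $U$ be a closed ball around $u_0$, small enough that Lemma~\ref{lem:spread} applies to each $Z_i$ and that the condition imposed on $r_0$ holds for every $|u|$ with $u\in U$.

Fix a large $K$ and put $\delta=K/\nu$. By Lemma~\ref{lem:spread}, outside a quarter of the volume of $U$, each $u$ has points $\zeta_i\in\Lambda\cap Z_i$ with $|\ell_{\zeta_i}(u)|\le\delta$ for $i=1,\dots,d$. By \eqref{eq:cone}, the vertex $v=\bigcap_iH_{\zeta_i}$ is within $C_0\delta$ of $u$. The number of hyperplanes within $(C_0+1)\delta$ of $u$ has integral $O(\nu\delta)=O(K)$ over $U$. So outside another quarter of $U$ it is at most a constant $M$.

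Take a maximal $(2C_0+3)\delta$-separated subset of what remains of $U$. It yields $\Omega(\nu^d)$ vertices $v$ whose closed $\delta$-balls are disjoint, each ball meeting at most $M$ hyperplanes. For such a vertex define
\[
D=\{u:\ell_{\zeta_i}(u)\le0,\ i=1,\dots,d\},\qquad s(u)=\ip{v-u}{\theta}.
\]
By \eqref{eq:cone}, $s(u)\ge\kappa|u-v|$ on $D$. If $u\in D$, then $A(u)$ contains no $\zeta_i$, so $Q_{A(u)}\subseteq D$.

In particular, $v$ is the unique maximizer of $\ip{\cdot}{\theta}$ on $Q_{A(v)}$. Different vertices thus give different regions. With the choices made for (a), these regions lie in $\MVC(x)$ by Prop.~\ref{prop:asym}(a). This proves (a).

\emph{Step 2: an uncut tip in each corner.}
For $0\le t\le\kappa\delta$, the set $D_t=D\cap\{s\le t\}$ lies in the $\delta$-ball around $v$. So the nonincreasing function $j(t)=\min_{u\in D_t}|A(u)|$ takes at most $M+1$ values. Put $w=\kappa\delta/(M+1)$. Then $j(t)=j(t+w)$ for some $t\in\{0,w,\dots,Mw\}$.

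Choose $u^*\in D_t$ attaining $j(t)$, and put $A=A(u^*)$ and $P=Q_A\cap D_{t+w}$. Every $u\in P$ has $A(u)\subseteq A$ and $|A(u)|\ge|A|$. Hence $A(u)=A$ throughout the compact convex set $P$.

\emph{Step 3: the tip contains a component.}
By Prop.~\ref{prop:asym}(c), uniformly over the vertices $v$ and over $u\in P$,
\begin{equation}\label{eq:slope}
\rho^A(u)=\rho(u^*)-\frac{\gamma}{\sqrt n}\big(s(u)-s(u^*)\big)+o\Big(\frac{\delta}{\sqrt n}\Big),
\end{equation}
where $\gamma=h(|v|)|b|/2$ is bounded and is at least a constant $\gamma_0>0$. Let
\[
\alpha\in J_v=\big[\rho(u^*)-\gamma_0w/(2\sqrt n),\ \rho(u^*)\big].
\]
By Prop.~\ref{prop:asym}(a), $J_v\subseteq I$. The set $G=P\cap\{\rho^A\ge\alpha\}$ is compact, contains $u^*$, and lies in $\MVC(x)$. Since $s(u^*)\le t$, \eqref{eq:slope} shows that $s<t+w$ on $G$.

We claim that $G$ is also open in $\MVC(x)$. Let $u\in G$, and let $u'\in\MVC(x)$ be close enough to $u$ that $A(u')\supseteq A$ and $s(u')<t+w$. Suppose $A(u')$ contains an outcome outside $A$. That outcome has probability greater than $\PP_{u'}(x)\ge c/\nu$ for a constant $c>0$, so $\rho(u')\le\rho^A(u')-c/\nu$. But \eqref{eq:slope} gives
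\[
\rho^A(u)\le\alpha+O(\delta/\sqrt n)<\alpha+c/(2\nu).
\]
By continuity of $\rho^A$, this forces $\rho(u')<\alpha$ for $u'$ near $u$, a contradiction. So $A(u')=A$, and therefore $u'\in G$.

Thus, for each $\alpha\in J_v$, an entire component of $\MVC(x)$ lies in the $\delta$-ball around $v$. These balls are disjoint, so $\int_I\beta$ is at least the total length of the intervals $J_v$. That length is $\Omega(\nu^d\cdot\nu^{-1}n^{-1/2})$.
\end{proof}

\section{Applications: A/B Testing}
Let $x$ and $x'$ be two observations, with sample sizes at most $n$ that need not be equal. Primes mark the objects attached to $x'$. A \emph{witness} is a point of $\MVC(x)\cap\MVC(x')$. Consider the indexed family
\[
\mathcal F=\{p_1,\dots,p_k\}\cup\{f_y:y\in N_x\}\cup\{f'_y:y\in N_{x'}\}.
\]
We call $y-x$ the \emph{normal} of $f_y$, and $y-x'$ the normal of $f'_y$.

Solving a separate system in all of $\mathcal F$ for each sign vector would roughly square the running time. Alg.~\ref{alg:test} avoids this by dropping every inequality on the $f_y$ and $f'_y$, and checking the resulting candidates afterwards.

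\begin{algorithm}
\caption{Exact intersection test}\label{alg:test}
\begin{algorithmic}[1]
\State \textbf{Input}: observations $x,x'$ and a rational $\alpha\in(0,1)$
\For{each sign vector $\sigma$ of $\mathcal F$ that occurs on $\Delta_k$}
\State $S\gets\{i:\sigma(p_i)>0\}$, \ $A\gets\{y\in N_x:\sigma(f_y)>0\}$, \ $A'\gets\{y\in N_{x'}:\sigma(f'_y)>0\}$
\State $\mathcal E\gets$ a maximal set of the $f_y,f'_y$ with sign $0$ whose normals are linearly independent
\State $W\gets\{p\in\Delta_k:\ \mathrm{supp}(p)=S,\ f(p)=0\text{ for }f\in\mathcal E,\ \rho^A(p)\ge\alpha,\ \rho^{A'}(p)\ge\alpha\}$
\State compute a finite set of points meeting every component of $W$
\State \textbf{if} one of these points is a witness \textbf{then return} it
\EndFor
\State \textbf{Return}: disjoint
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:test}
For every $k$ and all observations $x,x'$, Alg.~\ref{alg:test} returns a witness if one exists, and otherwise reports that the MVCs are disjoint. It uses at most $C(k,\alpha)\,n^{(k-1)^2/2+O(k)}$ bit operations.
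\end{thm}
\begin{proof}
Any returned point has been checked, so suppose that a witness exists. Choose a witness $p^*$ for which the set $\mathcal T$ of members of $\mathcal F$ vanishing at $p^*$ is maximal under inclusion. Let $\sigma$ be its sign vector, and consider that iteration. Lemma~\ref{lem:local} gives $A_x(p^*)=A$ and $A_{x'}(p^*)=A'$, so $p^*\in W$.

First, every member of $\mathcal T$ vanishes on $W$. This is clear for the coordinates $p_i$. The observations, and all outcomes tied with them at $p^*$, have positive probability and so are supported in $S$. On points with support $S$, the ties are therefore linear equations of the form \eqref{eq:linear} in $(\log p_i)_{i\in S}$. The system is consistent, since $p^*$ solves it. Hence its maximal independent subsystem $\mathcal E$ implies all of it.

Let $W_0$ be the component of $W$ containing $p^*$, and let $W_1$ be the set of witnesses in $W_0$ with sign vector $\sigma$. We show that $W_1$ is open and closed in $W_0$.

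Let $p\in W_1$. By Lemma~\ref{lem:local}, every $f_y$ or $f'_y$ outside $\mathcal F$ is negative at $p$. At nearby points of $W_0$ all nonzero signs persist, and $\mathcal T$ still vanishes. These points have sign vector $\sigma$, and their $p$-values are $\rho^A$ and $\rho^{A'}$. They are therefore witnesses, so $W_1$ is open.

Let $p\in W_0$ be a limit of points of $W_1$. Then $A_x(p)\subseteq A$ and $A_{x'}(p)\subseteq A'$, so $p$ is a witness by \eqref{eq:mono}. By maximality of $\mathcal T$, no further member of $\mathcal F$ vanishes at $p$. Its sign vector is thus $\sigma$, so $W_1$ is closed. Hence $W_1=W_0$, and the point computed in $W_0$ is a witness.

For the running time, $|\mathcal F|=O(n^{d/2})$, and all polynomials have degree at most $n$ and $O(n)$-bit coefficients. By Prop.~\ref{prop:bpr}, listing the sign vectors takes $n^{d(d+1)/2+O(d)}$ operations, which also bounds their number. Each $W$ is a union of sign sets of at most $k+d+2$ polynomials, so its sample points cost $n^{O(d)}$. To check a point, we find the signs of all the at most $2(n+1)^d$ polynomials $f_y,f'_y$ there, and then compare the two resulting $p$-values with $\alpha$. This also costs $n^{O(d)}$.
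\end{proof}

By Thm.~\ref{thm:count}(a), no method that lists the regions meeting an MVC can have an exponent below $(k-1)^2/2$. This is not a lower bound for the decision problem itself.

When no count is small, the search for a witness becomes one-dimensional, whatever the number of categories.

\begin{cor}\label{cor:lines}
Suppose every entry of $x$ and $x'$ is at least $n_0(k,\alpha)$. If the MVCs intersect, then some witness lies on a line, in log-odds coordinates, cut out by $k-2$ of the hyperplanes indexed by $N_x$ and $N_{x'}$. There are $O(n^{(k-1)(k-2)/2})$ such lines.
\end{cor}
\begin{proof}
Let $p$ be a witness, $A=A_x(p)$ and $A'=A_{x'}(p)$. By Thm.~\ref{thm:convex}, both $\rho^A$ and $\rho^{A'}$ are convex on the polytope $Q_A\cap Q'_{A'}$. In the relative interior of a face of dimension at least two, there is a direction in which $\rho^A$ has derivative zero and $\rho^{A'}$ has nonnegative derivative. Neither function decreases as we move in that direction to a smaller face. Repeating this, we reach a point of a face of dimension at most one, which is a witness by \eqref{eq:mono}. It lies on $d-1$ independent hyperplanes, and by Lemma~\ref{lem:local} these are indexed by $N_x$ and $N_{x'}$.
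\end{proof}

\section{Summary}
We gave an exact intersection test for the minimum volume confidence sets, and covers of their continuity sets, in polynomial time for every fixed number of categories. We also showed that the $p$-value is convex between its jumps when no count is small, and found the order of the number of regions and of components. Although the rescaled $p$-value converges to a $\chi^2$ tail, whose superlevel sets are balls, the average number of components grows polynomially with $n$. We do not know whether the same growth holds at each fixed confidence level, or what the order is when the limit is uniform. The threshold $n_0$ comes from a compactness argument and is not explicit.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
Let $\pi_\lambda(j)=e^{-\lambda}\lambda^j/j!$, and put $\sigma=\sqrt{1+\lambda}$ and $t=|\sqrt j-\sqrt\lambda|$. The inequality $\log s\le s-1$ at $s=\sqrt{\lambda/j}$ gives $\pi_\lambda(j)\le\pi_j(j)e^{-t^2}$, which is also clear when $j$ or $\lambda$ is zero. Stirling's bound gives $\pi_j(j)\le(1+j)^{-1/2}$, and $\sigma\le(1+t)\sqrt{1+j}$. Hence
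\[
\pi_\lambda(j)\le\sigma^{-1}(1+t)e^{-t^2}\le2\sigma^{-1}e^{-t^2/2}.
\]
Comparing a unimodal sum with its integral,
\[
\sum_{j\ge0}e^{-(\sqrt j-\sqrt\lambda)^2/4}\le1+\int_0^\infty2s\,e^{-(s-\sqrt\lambda)^2/4}\,ds\le5+4\sqrt{\pi\lambda}\le9\sigma.
\]

Now let $\lambda_i=np_i$, $\sigma_i=\sqrt{1+\lambda_i}$ and $D(y)=\sum_i(\sqrt{y_i}-\sqrt{\lambda_i})^2$. Relabel so that $\lambda_k\ge n/k$. Since $\pi_n(n)\ge1/(e\sqrt n)$,
\[
\PP_p(y)=\frac{\prod_i\pi_{\lambda_i}(y_i)}{\pi_n(n)}\le\frac{e\sqrt n\,2^k}{\prod_i\sigma_i}\,e^{-D(y)/2}.
\]
An outcome $y'$ is determined by its first $k-1$ entries, so $\sum_{y'}e^{-D(y')/4}\le\prod_{i<k}9\sigma_i$. Each outcome $y'$ counted in $\rho_y(p)$ has $\PP_p(y')\le\PP_p(y)$. Therefore
\[
\rho_y(p)\le\sum_{y'}\sqrt{\PP_p(y')\PP_p(y)}\le e\sqrt k\,2^k9^{k-1}e^{-D(y)/4}\le e^{4k-D(y)/4},
\]
which gives the first claim. For the second, $f_y(p)\ge0$ implies $\rho_y(p)\ge\rho_x(p)\ge\alpha$. So $|\sqrt{y_i}-\sqrt{x_i}|\le2\tau$, and hence $|y_i-x_i|\le4\tau\sqrt n$. \qed

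\subsection{A Lattice Point Estimate}
The gradient in Prop.~\ref{prop:asym}(c) has the same order as the trivial error in a Riemann sum, so we need slightly more than the trivial bound. We use the classical method of smoothing and Poisson summation, as in \cite{hlawka}.

\begin{lem}\label{lem:lattice}
Let $d\ge2$ and $R\to\infty$. Let $E_R\subset\R^d$ be convex bodies with smooth boundary that converge in the Hausdorff metric to a solid ellipsoid $E$. Let the functions $w_R$ be bounded in $C^2$ on a fixed neighborhood of $E$. Then
\[
R^{-d}\sum_{j\in\Z^d,\ j/R\in E_R}w_R(j/R)=\int_{E_R}w_R+o(1/R),
\]
whichever boundary points are included in the sum.
\end{lem}
\begin{proof}
By linearity we may assume $w_R\ge0$. Let $\Phi_R$ be the Fourier transform of $w_R\mathbf 1_{E_R}$. We first show that $R\,\Phi_R(R\omega)$ is bounded uniformly in $\omega\in\Z^d\setminus\{0\}$, and tends to $0$ for each such $\omega$.

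Use orthonormal coordinates $(s,t)\in\R^{d-1}\times\R$ with $t$ along $\omega$. One integration by parts in $t$ gives the uniform bound. After a second, $R\,\Phi_R(R\omega)$ equals $O(1/R)$ plus bounded multiples of two integrals
\[
\int w_R(s,g_R(s))\,e^{-2\pi iR|\omega|g_R(s)}\,ds,
\]
where $g_R$ is the convex lower or the concave upper boundary function of $E_R$. The corresponding function $g$ for $E$ has $\partial_1g\ne0$ almost everywhere. Cover all but an arbitrarily small measure of the projection of $E$ by finitely many nonoverlapping closed cubes, inside its interior, on which $\partial_1g\ne0$. On each cube, convexity or concavity makes $\partial_1g_R$ monotone in $s_1$ and uniformly convergent to $\partial_1g$. Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{stein} states that $\int a\,e^{iRg}=O(1/R)$ over a bounded interval when $g'$ is monotone and bounded away from zero and $a$ is bounded in $C^1$. So each cube contributes $O(1/R)$, and the two integrals tend to $0$.

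Now fix $\epsilon>0$ and a smooth probability density $\chi$ supported in the unit ball. Dilate $E_R$ about the center of $E$ by the factors $1\pm C\epsilon/R$ to get $E_R^\pm$. Here $C$ is a constant large enough that the boundaries move by at least $2\epsilon/R$. Let $f^\pm$ be the convolution of $w_R\mathbf 1_{E_R^\pm}$ with $\chi$ rescaled to radius $\epsilon/R$. Up to $O(\epsilon/R)$, the sum in the lemma lies between the two sums
\[
R^{-d}\sum_{j\in\Z^d}f^\pm(j/R)=\sum_{\omega\in\Z^d}\Phi_R^\pm(R\omega)\,\widehat\chi(\epsilon\omega),
\]
where $\Phi_R^\pm$ is the transform for $E_R^\pm$. The term $\omega=0$ is $\int_{E_R}w_R+O(\epsilon/R)$. The first part of the proof applies to $E_R^\pm$, and $\widehat\chi$ decays rapidly, so the other terms sum to $o(1/R)$ by dominated convergence. Let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:asym}}\label{app:asym}
Write $\lambda=np$. On $\MVC(x)$, Lemma~\ref{lem:local} gives $\lambda_i=x_i+O(\sqrt{x_i})$. So the vector with entries $\sqrt{x_i}(\log\lambda_i-\psi(x_i+1))$ is bounded. Its orthogonal projection onto $V$ is $u$, which proves the first claim.

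For the rest it suffices to argue along subsequences on which the isometries $V\cong\R^d$ converge and $u$ converges to a finite limit. Since $s\psi'(s)\to1$ as $s\to\infty$, we have $\phi(\zeta)\to|\zeta|^2/2$ in $C^2$ on bounded sets. Hence, on bounded sets,
\begin{equation}\label{eq:ell}
\ell_\zeta(u)=\tfrac12\big(|u|^2-|\zeta-u|^2\big)+o(1).
\end{equation}
As $\ell_\zeta(u)$ is concave in $\zeta$, the convex set $E(u)=\{\zeta:\ell_\zeta(u)\ge0\}$ is within $o(1)$ of the ball with center $u$ and radius $|u|$. The lattice $\Lambda$ is generated by vectors whose lengths tend to $0$. So Riemann sums over $\Lambda$ with weight $1/\nu$ converge. Also, the points of $\Lambda$ in any bounded set are eventually outcomes. In particular $O(\nu)$ hyperplanes meet any fixed ball.

\emph{Part (a).} If the diameters did not tend to $0$, convexity would give two points of $Q_A$ with distinct finite limits $u$ and $u'$. There is an open set of $\zeta$ on which $\ip{u}{\zeta}-|\zeta|^2/2$ and $\ip{u'}{\zeta}-|\zeta|^2/2$ have opposite signs. Lattice points there give a hyperplane strictly separating two points of $Q_A$, which is impossible.

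Since $e^{\psi(x_i+1)}=x_i+O(1)$ and $u\in V$, we have $\lambda_i=x_i+\sqrt{x_i}\,u_i+O(1)$. So under $\PP_u$ the mean of $\zeta$ is $\mu=u+o(1)$. Its covariance $\Sigma$ satisfies, for $v\in V$,
\[
\ip{v}{\Sigma v}=\sum_iv_i^2\lambda_i/x_i-\ip{v}{\mu}^2/n=(1+o(1))|v|^2 .
\]
For fixed $T$, \eqref{eq:ell} gives
\[
\PP_u(|\zeta-u|\le T)=\nu\PP_u(x)\Big(e^{|u|^2/2}\int_{|\xi|\le T}e^{-|\xi|^2/2}d\xi+o(1)\Big).
\]
The left side lies between $1-(d+o(1))/T^2$ and $1$. Letting $T\to\infty$ gives the formula for $\nu\PP_u(x)$.

If $u\in Q_A$, then $A$ is $\Lambda\cap E(u)$ with some boundary points removed. So for continuous $g$ and a standard Gaussian vector $\xi$ in $V$,
\begin{equation}\label{eq:gauss}
\EE_u[g(\zeta-\mu);A]=\EE[g(\xi);|\xi|\le|u|]+o(1).
\end{equation}
Taking $g=1$ completes (a).

\emph{Part (b).} Differentiating in the exponential family, with $A$ fixed,
\[
\nabla\rho^A=-\EE_u[\zeta-\mu;A],\qquad
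\nabla^2\rho^A=\EE_u\big[\Sigma-(\zeta-\mu)(\zeta-\mu)^T;A\big].
\]
We have $\EE[\xi\xi^T;|\xi|\le r]=F_{d+2}(r^2)\,\mathrm{Id}$. By \eqref{eq:gauss}, the Hessian is $h(|u|)\,\mathrm{Id}+o(1)$, which is eventually positive definite unless $u\to0$. If $u\to0$, then $\zeta-\mu\to0$ uniformly on $A$, so each term of the expectation is eventually positive definite.

\emph{Part (c).} Here $\Lambda=n^{-1/2}T_n\Z^d$ with $T_n$ tending to an invertible matrix. Let $dm=\nu\PP_u(x)e^{\ell_\zeta(u)}d\zeta$ on $E(u)$. Lemma~\ref{lem:lattice}, with $R=\sqrt n$ and $E_R=T_n^{-1}E(u)$, gives
\[
\nabla\rho^A(u)=-a+o(n^{-1/2}),\qquad a=\int(\zeta-\mu)\,dm .
\]
The function $e^{\ell_\zeta(u)}$ is constant on the boundary of $E(u)$, so its gradient in $\zeta$ integrates to zero. Write $y_i=x_i+\sqrt{x_i}\zeta_i=\lambda_i+\sqrt{x_i}(\zeta_i-\mu_i)$. For $v\in V$ this identity reads
\[
\sum_iv_i\int\sqrt{x_i}\,\big(\psi(y_i+1)-\log\lambda_i\big)\,dm=0 .
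\]
From $\psi(s+1)=\log s+1/(2s)+O(s^{-2})$, the integrand is
\[
\frac{x_i}{\lambda_i}(\zeta_i-\mu_i)+\frac{1-(\zeta_i-\mu_i)^2}{2\sqrt{x_i}}+O(1/n).
\]
The coordinate $\xi_i$ of a standard Gaussian vector in $V$ has variance $1-\widehat p_i$. So by \eqref{eq:ell} and (a),
\[
\int\big(1-(\zeta_i-\mu_i)^2\big)\,dm=h(|u|)+\widehat p_iF_{d+2}(|u|^2)+o(1).
\]
For $v\in V$ we have $\sum_iv_i\widehat p_i/\sqrt{x_i}=0$ and $\sum_iv_i/\sqrt{x_i}=\ip{v}{b}/\sqrt n$. Therefore
\[
\sum_i\frac{x_i}{\lambda_i}v_ia_i=-\frac{h(|u|)}{2\sqrt n}\ip{v}{b}+o(n^{-1/2})|v| .
\]
Since $x_i/\lambda_i\to1$, taking $v=a$ shows that $a=O(n^{-1/2})$. We may then replace $x_i/\lambda_i$ by $1$, which gives $\sqrt n\,a=-\frac12h(|u|)b+o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}\label{app:spread}
We use a second moment estimate for overlapping slabs, in the manner of C\'ordoba \cite{cordoba}. Put $\delta=K/\nu$, and fix small $t,\eta>0$. Constants $c,C$ do not depend on $K$, $t$ or $\eta$, and $n$ is large in terms of all three. Define
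\[
g^s_\zeta(u)=\frac{\mathbf 1\{|\ell_\zeta(u)|\le s\}}{2s},\qquad
f^s=\frac1\nu\sum_{\zeta\in\Lambda\cap Z}g^s_\zeta .
\]
By compactness of $U$, for each $u\in U$ the set $Z$ contains a ball of fixed radius centered on $S_u$. With \eqref{eq:ell}, this gives $f^t\ge c>0$ on $U$. On the set in the lemma, $f^\delta=0$. So it suffices to bound
\[
\int\chi\,(f^\delta-f^t)^2=\frac1{\nu^2}\sum_{\zeta,\zeta'\in\Lambda\cap Z}\int\chi\,(g^\delta_\zeta-g^t_\zeta)(g^\delta_{\zeta'}-g^t_{\zeta'}),
\]
where $\chi\ge\mathbf 1_U$ is a fixed smooth function with compact support. Let $|\zeta\wedge\zeta'|$ be the area of the parallelogram spanned by $\zeta$ and $\zeta'$. There are three kinds of pairs.

\emph{Equal pairs.} There are $O(\nu)$ of them, and each integral is at most $C/\delta$. They contribute at most $C/K$.

\emph{Pairs with $|\zeta\wedge\zeta'|\ge\eta$.} The image of $\chi\,du$ under $u\mapsto(\ell_\zeta(u),\ell_{\zeta'}(u))$ has a density on $\R^2$ whose Lipschitz constant is bounded in terms of $\eta$. As a function of $\ell_\zeta$, the difference $g^\delta_\zeta-g^t_\zeta$ has integral $0$, $L^1$ norm at most $2$, and support in $[-t,t]$. So these pairs contribute at most $C_\eta t$.

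\emph{Distinct pairs with $|\zeta\wedge\zeta'|<\eta$.} We claim that, for $s,s'\in\{\delta,t\}$,
\begin{equation}\label{eq:overlap}
\int\chi\,g^s_\zeta g^{s'}_{\zeta'}\le C/|\zeta-\zeta'| .
\end{equation}
Within the support of $\chi$, the two slabs meet in volume at most $C\min\{ss'/|\zeta\wedge\zeta'|,\,s,\,s'\}$. So the integral is at most $C/(|\zeta\wedge\zeta'|+s+s')$.

Suppose the integral is nonzero, and take $u$ in both slabs and in the support of $\chi$. Write $\zeta=r\theta$ and $\zeta'=r'\theta'$ with unit vectors $\theta,\theta'$. By the hypothesis on $Z$, the radii are bounded below and $|\theta-\theta'|\le C|\zeta\wedge\zeta'|$. Dividing the two slab inequalities by $r$ and $r'$ and subtracting gives
\[
\big|\phi(r\theta)/r-\phi(r'\theta')/r'\big|\le C(|\theta-\theta'|+s+s').
\]
The function $\phi(r\theta)/r$ tends to $r/2$ in $C^1$, so $|r-r'|$ obeys the same bound. Hence $|\zeta-\zeta'|\le C(|\zeta\wedge\zeta'|+s+s')$, and \eqref{eq:overlap} follows.

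Now fix $\zeta$. The points with $0<|\zeta'-\zeta|\le\sqrt\eta$ contribute at most $C\eta^{(d-1)/2}$ to $\nu^{-1}\sum_{\zeta'}|\zeta-\zeta'|^{-1}$. The other $\zeta'$ of this kind lie in a tube containing at most $C\nu\eta^{d-1}$ lattice points, and contribute at most $C\eta^{d-3/2}$. As $d\ge2$, the pairs of the third kind contribute at most $C\sqrt\eta$ in total.

Altogether, $c^2$ times the upper limit in the lemma is at most $C/K+C_\eta t+C\sqrt\eta$. Let $t\to0$ and then $\eta\to0$. \qed

\end{document}
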